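# VARIANCE OVER SCRAMBLED UNIONS OF NETS: A PROOF BY CUTTING INTO SLABS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yue (1999) considered quadrature over the union of a scrambled $(\lambda_0,0,m_0,s)$-net and a scrambled $(\lambda_1,0,m_1,s)$-net, where $m_1\le m_0$ and $(1-\alpha)m_0-m_1$ stays bounded for some $\alpha\in[0,1]$. For smooth integrands he obtained a variance of $O(n^{-3+\alpha}(\log n)^{s-1})$ if $\alpha<1$, and $O(n^{-2})$ if $\alpha=1$. We give a short self-contained proof. Cutting the cube into $b$ slabs yields a two-term recursion for the variance, so that no orthogonal expansion, gain coefficient or count of pairs of points is needed. The integrand is assumed to satisfy a mixed Lipschitz condition, which holds whenever its mixed partial derivatives are continuous on the closed cube. A condition on the highest mixed derivative alone, as printed in the original theorem, is shown to be insufficient. A separate short calculation recovers Yue's exact variance formula.

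*Key words and phrases:* Integration, quasi-Monte Carlo, recursion, stratification.

## 1. Introduction

Let $I=\int_{[0,1)^s}f(\boldsymbol x)\,d\boldsymbol x$ be estimated by $\hat I_n=n^{-1}\sum_{i=1}^nf(\boldsymbol x_i)$. When the $\boldsymbol x_i$ form a net scrambled as in Owen (1995) and $f$ is smooth, the variance of $\hat I_n$ is $O(n^{-3}(\log n)^{s-1})$. This is due to Owen (1997b), with a corrected proof in Owen (2008). Theorem 4 of Yue (1999) describes what remains of this rate when a second, smaller net is added. Yue and Mao (1999) and Gerber (2015) went on to scrambled sequences of arbitrary length.

The passage from one net to a union is only the triangle inequality. The difficulty lies in the single-net rate, which Yue quotes. The proofs of that rate known to us have five steps:

1. Expand $f$ in multivariate Haar or Walsh functions.
2. Find the covariances of the terms at two scrambled points.
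3. Bound the resulting gain coefficients by counting pairs of points.
4. Estimate the decay of the terms from the smoothness of $f$.
5. Sum the tail of an $s$-fold series.

See Owen (1997a,b, 2008) for the Haar version, Dick and Pillichshammer (2010, Chapter 13) for the Walsh version, and Owen (2026) for a recent survey.

We replace these steps by one recursion. Cut the cube into $b$ slabs along the first coordinate, and on each slab split $f$ into its average over that coordinate and a remainder. The averages have one variable fewer. The remainders are $b$ times smaller, and their errors are uncorrelated. An induction on the dimension and on the size of the net finishes the proof. The cut and the double induction are borrowed from the deterministic discrepancy bounds of Niederreiter (1987; 1992, Chapter 4). The treatment of the remainders is the usual argument for stratified sampling, which Yue (1999, Lemma 3) applies when $s=1$. We have not seen the two combined to bound the variance. It is the proof that is offered as new, and not the rates.

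The meaning of smoothness requires a comment. Condition (4.4) of Yue (1999) asks that $\partial^sf/\partial x^1\cdots\partial x^s$ be Hölder continuous, and does not mention the mixed derivatives of lower order. If these are left uncontrolled, the theorem is false already for $s=2$. We therefore understand smoothness to include continuity of the mixed derivatives on the closed cube, as in the corrected treatment of Owen (2008, Definition 7). Our hypothesis is weaker than this, and the Hölder condition is never used.

Section 2 contains the definitions, and Section 3 the entire proof of the main theorem. Section 4, which is independent of Section 3, derives Yue's exact formula for simultaneous scrambling. Section 5 gives an example which shows that the power of $n$ is sharp and justifies the comment above. Section 6 closes with a short discussion. No result on scrambled nets is assumed in the proofs.

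## 2. Preliminaries

Fix an integer base $b\ge2$. Points are written $\boldsymbol x=(x^1,\dots,x^s)$, and finite point sets are counted with multiplicity.

### 2.1. Nets and scrambling

An *elementary interval* is a box $\prod_{r=1}^s[\ell_rb^{-k_r},(\ell_r+1)b^{-k_r})\subseteq[0,1)^s$ with nonnegative integers $k_r,\ell_r$. For integers $\lambda\ge1$ and $m\ge0$, call a point set *$(\lambda,m)$-balanced* if it has exactly $\lambda$ points in each elementary interval of volume $b^{-m}$. It then has $\lambda b^m$ points. A *$(\lambda,0,m,s)$-net* is a $(\lambda,m)$-balanced set with $\lambda<b$ that has at most one point in each elementary interval of volume $b^{-m-1}$.

A *scramble* $\Pi$ of $[0,1)$ applies to each base $b$ digit of a number a permutation of $\{0,\dots,b-1\}$ that is selected by the string of preceding digits. The permutations attached to the different strings are independent and uniformly distributed. Hence $\Pi(a)$ is uniform on $[0,1)$ for every $a$. We ignore the null event that its digits are eventually all equal to $b-1$. Separating the first digit from the rest gives

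$$
\Pi\Big(\frac{c+y}{b}\Big)=\frac{\pi(c)+\Pi_c(y)}{b},\qquad c=0,\dots,b-1,\quad y\in[0,1),\tag{2.1}
$$

where the permutation $\pi$ and the scrambles $\Pi_0,\dots,\Pi_{b-1}$ are all independent.

A scramble of $[0,1)^s$ applies independent scrambles to the $s$ coordinates. The variance of $\hat I_n$ depends only on the laws of pairs of points, so our results hold for any randomization with the same pair laws. These are the laws described by rules (1)–(3) of Yue (1999).

### 2.2. The smoothness condition

For $u\subseteq\{1,\dots,s\}$ and $\boldsymbol x,\tilde{\boldsymbol x}\in[0,1)^s$, define the mixed difference

$$
\Delta_uf=\sum_{v\subseteq u}(-1)^{|u|-|v|}f(\tilde{\boldsymbol x}^v,\boldsymbol x^{\bar v}),
$$

where the argument takes its coordinates in $v$ from $\tilde{\boldsymbol x}$ and the others from $\boldsymbol x$. Let $\|f\|$ be the least $L$ such that

$$
|\Delta_uf|\le L\prod_{r\in u}|\tilde x^r-x^r|\qquad\text{for all }u,\ \boldsymbol x,\ \tilde{\boldsymbol x}.\tag{2.2}
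$$

The case $u=\emptyset$ says that $|f|\le L$. We call $f$ *mixed Lipschitz* if $\|f\|<\infty$. Conditions of this kind were used by Yue and Mao (1999).

For $s=1$ this is the ordinary Lipschitz condition. For general $s$, write $\partial^uf$ for the derivative taken once in each coordinate of $u$. If every $\partial^uf$ is continuous on $[0,1]^s$, then $\Delta_uf$ is, up to sign, the integral of $\partial^uf$ over a box with sides $|\tilde x^r-x^r|$, $r\in u$. Thus $\|f\|\le\max_u\sup|\partial^uf|<\infty$.

## 3. Order of the Variance

### 3.1. A single net

If $\{\boldsymbol x_i\}$ is the scrambled version of a point set $P$, put

$$
e_P(f)=\sum_i\Big[f(\boldsymbol x_i)-\int f\Big].
$$

Every term of this sum has mean zero.

**Lemma 1.** *Let $P\subset[0,1)^s$ be $(\lambda,m)$-balanced and let $f$ be mixed Lipschitz. Then*

$$
E\{e_P(f)^2\}\le\lambda^2\|f\|^2\,b^{-m}(1+b^3m)^{s-1}.
$$

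**Proof.** Fix $\lambda$, and let $W(s,m)$ be the supremum of $E\{e_P(f)^2\}$ over all $(\lambda,m)$-balanced $P\subset[0,1)^s$ and all $f$ with $\|f\|\le1$. A function of no variables is a constant and has no error, so $W(0,m)=0$. When $m=0$ the error is a sum of $\lambda$ terms of variance at most one, so $W(s,0)\le\lambda^2$. We shall show that

$$
W(s,m)\le b^2\,W(s-1,m-1)+b^{-1}\,W(s,m-1),\qquad s,m\ge1.\tag{3.1}
$$

*Cutting the point set.* Write points as $(y,\boldsymbol z)$, with $y$ the first coordinate. Let $\Pi$ be the scramble of $y$, decomposed as in (2.1), and let $\Pi'$ be the scramble of $\boldsymbol z$. For $c=0,\dots,b-1$, stretch the $c$th slab of $P$ to

$$
P_c=\{(y,\boldsymbol z)\in[0,1)^s:\ ((c+y)/b,\boldsymbol z)\in P\}.
$$

An elementary interval of volume $b^{-(m-1)}$ is the stretched image of one of volume $b^{-m}$. Hence $P_c$ is $(\lambda,m-1)$-balanced, and so is its projection on $\boldsymbol z$. Denote by $e_c$ the error of $P_c$ under the scramble $(\Pi_c,\Pi')$.

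*Splitting the integrand.* Condition on $\pi$. This does not change the joint law of the $\Pi_c$ and $\Pi'$. Define

$$
f_c(y,\boldsymbol z)=f\Big(\frac{\pi(c)+y}{b},\boldsymbol z\Big),\qquad
g_c(\boldsymbol z)=\int_0^1f_c(y,\boldsymbol z)\,dy,\qquad h_c=f_c-g_c .
$$

Then

$$
\|g_c\|\le1,\qquad\|h_c\|\le b^{-1}.\tag{3.2}
$$

The first bound follows by averaging (2.2). For the second, note that $f_c$ satisfies (2.2) with $L=b^{-1}$ for every $u$ that contains $1$, because increments of $y$ are divided by $b$. If $1\in u$, then $\Delta_uh_c=\Delta_uf_c$. If $1\notin u$, then the identity $h_c(y,\boldsymbol z)=\int_0^1[f_c(y,\boldsymbol z)-f_c(y',\boldsymbol z)]\,dy'$ shows that $\Delta_uh_c$ is an average of differences $\Delta_{u\cup\{1\}}f_c$ whose first increment is at most one. This proves (3.2).

*Adding the errors.* The $P_c$ have equal sizes and $\sum_c\int f_c=b\int f$. By (2.1), therefore,

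$$
e_P(f)=\sum_ce_c(f_c)=\sum_ce_c(g_c)+\sum_ce_c(h_c).
$$

Given $\Pi'$, the $e_c(g_c)$ are constants, and the $e_c(h_c)$ are independent because the $\Pi_c$ are. Each $e_c(h_c)$ also has conditional mean zero, since $\Pi_c(y)$ is uniform and $\int_0^1h_c(y,\boldsymbol z)\,dy=0$ for every $\boldsymbol z$. So all cross terms involving an $h_c$ vanish, and by (3.2)

$$
\begin{aligned}
E\{e_P(f)^2\}&=E\Big\{\Big[\sum_ce_c(g_c)\Big]^2\Big\}+\sum_cE\{e_c(h_c)^2\}\\
&\le b^2\,W(s-1,m-1)+b\cdot b^{-2}\,W(s,m-1).
\end{aligned}
$$

This holds for each value of $\pi$, which proves (3.1).

*Solving the recursion.* Put $w(s,m)=\lambda^{-2}b^mW(s,m)$. Then (3.1) reads $w(s,m)\le w(s,m-1)+b^3w(s-1,m-1)$, whence

$$
w(s,m)\le1+b^3\sum_{k=0}^{m-1}w(s-1,k).
$$

Thus $w(1,m)\le1$, and by induction $w(s,m)\le1+b^3m(1+b^3m)^{s-2}\le(1+b^3m)^{s-1}$ for $s\ge2$. ∎

### 3.2. A union of nets

The following is Theorem 4 of Yue (1999), under the hypothesis of Section 2.2. The case $s=1$ contains his Theorem 3 on Lipschitz integrands.

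**Theorem 1.** *Let $f$ be mixed Lipschitz on $[0,1)^s$. Let $\hat I_n$ be its average over the union of two scrambled $(\lambda_j,0,m_j,s)$-nets in base $b$, $j=0,1$, where $m_1\le m_0$ and $n=\lambda_0b^{m_0}+\lambda_1b^{m_1}$. The two scrambles may be independent, identical, or dependent in any other way. If $(1-\alpha)m_0-m_1$ stays bounded for some $\alpha\in[0,1]$, then as $n\to\infty$*

$$
\mathrm{Var}(\hat I_n)=\begin{cases}O(n^{-2}),&\alpha=1,\\ O(n^{-3+\alpha}(\log n)^{s-1}),&\alpha<1.\end{cases}
$$

**Proof.** The variable $n(\hat I_n-I)$ is the sum of the errors of the two nets. The triangle inequality in $\mathcal L^2$ and Lemma 1 give

$$
n\,[\mathrm{Var}(\hat I_n)]^{1/2}\le\|f\|\sum_j\lambda_j\big[b^{-m_j}(1+b^3m_j)^{s-1}\big]^{1/2}.\tag{3.3}
$$

Here $\lambda_j<b$, and $b^{-m}(1+b^3m)^{s-1}$ is a bounded function of $m\ge0$. This settles the case $\alpha=1$. For $\alpha<1$, the inequalities $b^{m_0}\le n\le2b^{m_0+1}$ give $m_j\le\log_bn$ and

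$$
b^{-m_j}\le b^{-m_1}=O(b^{-(1-\alpha)m_0})=O(n^{-1+\alpha}).
$$

Substitution in (3.3) completes the proof. ∎

**Remark 1.** Inequality (3.3) holds for any number of balanced sets. A $(\lambda,t,m,s)$-net is by definition $(\lambda b^t,m-t)$-balanced, so Theorem 1 also holds for nets with any fixed $t>0$. The first $n$ points of a $(0,s)$-sequence split into nets with distinct $m_j$. The right side of (3.3) is then dominated by a convergent series, and the variance is $O(n^{-2})$ along all $n$. This last deduction is that of Gerber (2015).

**Remark 2.** The proof also covers integrands whose weak derivatives $\partial^uf$ are merely square integrable. Replace $\|\cdot\|$ by the norm $\|\cdot\|_*$ of the $s$-fold Hilbert tensor power of $H^1(0,1)$, normed by $\|\phi\|_*^2=(\int\phi)^2+\int(\phi')^2$. In place of $|f|\le\|f\|$ and (3.2), use

$$
\int f^2\le\|f\|_*^2,\qquad\sum_c\|g_c\|_*^2\le b\|f\|_*^2,\qquad\sum_c\|h_c\|_*^2\le b^{-1}\|f\|_*^2 .
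$$

For $s=1$ these follow from Poincaré's inequality, from $\sum_cg_c^2\le b\int f^2$, and from $\sum_c\|h_c\|_*^2=b^{-1}\int(f')^2$. They extend to all $s$ because norms of Hilbert space operators multiply under tensor products. Since $[\sum_ce_c(g_c)]^2\le b\sum_ce_c(g_c)^2$, the recursion (3.1) is unchanged.

## 4. Exact Variance under Simultaneous Scrambling

Theorems 1 and 2 of Yue (1999) express the variance through the multiresolution components of $f$, so these components must appear here. The derivation below is a condensed form of the counting argument of Owen (1997a) and Yue (1999); see also Wiart, Lemieux and Dong (2021). One count, that of a single point against a whole net, gives both the variances and the covariance.

Let $A_k$ be the operator on $\mathcal L^2[0,1)$ that averages over elementary intervals of length $b^{-k}$. The operators $A_0,\ A_1-A_0,\ A_2-A_1,\dots$ are mutually orthogonal projections that sum to the identity. Write $A^r_k$ for $A_k$ acting on coordinate $r$. Then $f\in\mathcal L^2[0,1)^s$ is the orthogonal sum of the functions

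$$
\nu_{u,\boldsymbol\kappa}=\prod_{r\in u}(A^r_{k_r+1}-A^r_{k_r})\prod_{r\notin u}A^r_0\,f,
$$

where $u\subseteq\{1,\dots,s\}$ and $\boldsymbol\kappa=(k_r)_{r\in u}$ has nonnegative integer entries. Put $\sigma^2_{u,\boldsymbol\kappa}=\int\nu_{u,\boldsymbol\kappa}^2$ and $|\boldsymbol\kappa|=\sum_rk_r$. With the abbreviations $d=|u|$ and $p=m-|\boldsymbol\kappa|$, define

$$
C(m)=b^{-m}\sum_{u\ne\emptyset,\,\boldsymbol\kappa}\frac{\sigma^2_{u,\boldsymbol\kappa}}{(1-b)^d}\binom{d-1}{p}(-b)^p,\qquad
D(m)=\sum_{u\ne\emptyset,\,\boldsymbol\kappa}\frac{\sigma^2_{u,\boldsymbol\kappa}}{(1-b)^d}\sum_{q>p}\binom dq(-b)^q .
$$

A binomial coefficient is zero when its lower index is negative or exceeds the upper one.

**Theorem 2.** *Let $f\in\mathcal L^2[0,1)^s$. For $j=0,1$, let $P_{n_j}$ be a $(\lambda_j,0,m_j,s)$-net with $n_j=\lambda_jb^{m_j}$ points, where $m_1\le m_0$. Assume that their union has at most one point in each elementary interval of volume $b^{-m_0-1}$. If one scramble is applied to all $n=n_0+n_1$ points, then*

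$$
n^2\,\mathrm{Var}(\hat I_n)=\sum_{j=0}^1\big[n_j^2C(m_j)+n_jD(m_j)\big]+2n_0n_1C(m_0).\tag{4.1}
$$

**Proof.** Suppose that $a,\tilde a\in[0,1)$ share exactly $\ell$ leading digits, and let $x,\tilde x$ be their scrambled images. By the definition of a scramble, given $x$ the point $\tilde x$ is uniform among the numbers that share exactly $\ell$ leading digits with $x$. Hence $E\{\phi(\tilde x)\mid x\}=T\phi(x)$, where $T=(bA_\ell-A_{\ell+1})/(b-1)$, or $T$ is the identity if $\ell=\infty$. The operator $T$ fixes constants. It multiplies the range of $A_{k+1}-A_k$ by $1$, $1/(1-b)$ or $0$ according as $k<\ell$, $k=\ell$ or $k>\ell$.

Now let $\boldsymbol a,\tilde{\boldsymbol a}\in[0,1)^s$ share exactly $\ell_r$ leading digits in coordinate $r$. The coordinates are scrambled independently, so these multipliers combine to give

$$
\mathrm{Cov}(f(\boldsymbol x),f(\tilde{\boldsymbol x}))=\sum_{u\ne\emptyset,\,\boldsymbol\kappa}\frac{\sigma^2_{u,\boldsymbol\kappa}}{(1-b)^d}\prod_{r\in u}\big(1_{\ell_r\ge k_r}-b\,1_{\ell_r\ge k_r+1}\big).\tag{4.2}
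$$

Fix $\tilde{\boldsymbol a}$ and let $\boldsymbol a$ run through a $(\lambda,0,m,s)$-net $P$. Suppose that each elementary interval of volume at most $b^{-m-1}$ containing $\tilde{\boldsymbol a}$ holds exactly $\delta$ points of $P$. The product in (4.2) expands into $\binom dq$ terms with coefficient $(-b)^q$, for $q=0,\dots,d$. Each of them indicates that $\boldsymbol a$ lies in a certain elementary interval of volume $b^{-|\boldsymbol\kappa|-q}$ containing $\tilde{\boldsymbol a}$. That interval holds $\lambda b^{p-q}$ points of $P$ if $q\le p$, and $\delta$ points otherwise. The products therefore add up to

$$
\lambda b^p\sum_{q\le p}\binom dq(-1)^q+\delta\sum_{q>p}\binom dq(-b)^q .
$$

By Pascal's rule the first sum telescopes to $(-1)^p\binom{d-1}p$. Consequently

$$
\sum_{\boldsymbol a\in P}\mathrm{Cov}(f(\boldsymbol x),f(\tilde{\boldsymbol x}))=\lambda b^mC(m)+\delta D(m).
$$

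This applies with $\delta=1$ when $\tilde{\boldsymbol a}\in P=P_{n_j}$, and with $\delta=0$ when $P=P_{n_0}$ and $\tilde{\boldsymbol a}\in P_{n_1}$. Summing over $\tilde{\boldsymbol a}$ gives (4.1). ∎

**Remark 3.** In Yue's notation, $C_s(m)=C(m)$ and $V_s(\lambda,m)=C(m)+D(m)/(\lambda b^m)$. The second identity follows from $\sum_{q>p}\binom dq(-b)^q=(1-b)^d-\sum_{q\le p}\binom dq(-b)^q$. Thus (4.1) is his formula (3.15), and for $s=1$ it is his (3.7).

## 5. An Example

Take $f(\boldsymbol x)=(1-x^1)^\gamma$ and two independently scrambled nets with $\lambda_0=\lambda_1=1$. After sorting, the first coordinates of the $j$th net are independent and uniform on the $n_j$ intervals $[\ell/n_j,(\ell+1)/n_j)$. So $n^2\,\mathrm{Var}(\hat I_n)$ is the sum of the variances of $f$ on all these intervals.

For $\gamma=1$ this gives

$$
\mathrm{Var}(\hat I_n)=\frac1{12n^2}\Big(\frac1{n_0}+\frac1{n_1}\Big),
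$$

which has exact order $n^{-3+\alpha}$ in the setting of Theorem 1. The power of $n$ in that theorem therefore cannot be improved.

Next let $\gamma=1/4$, $s=2$ and $m_1=m_0$, so that $\alpha=0$. The Hammersley point sets provide such nets for every $m_0$. The integrand is infinitely differentiable on $[0,1)^2$ and $\partial^2f/\partial x^1\partial x^2=0$, so Yue's condition (4.4), taken by itself, holds with constant zero. However, the last interval of the first net alone contributes $n_0^{-1/2}\,\mathrm{Var}(U^{1/4})=(2/75)\,n_0^{-1/2}$, where $U$ is uniform on $[0,1)$. Hence

$$
\mathrm{Var}(\hat I_n)\ge\tfrac2{75}\,n^{-5/2},
$$

which is not $O(n^{-3}\log n)$. Some control of the mixed derivatives of lower order is thus necessary for the theorem to be true.

## 6. Discussion

The proof of Theorem 1 rests on two facts: a slab of a net is again a net, and the later digits of the first coordinate are scrambled independently in different slabs. The two terms of (3.1) account for the two factors of the rate. The term $b^{-1}W(s,m-1)$ comes from $b$ uncorrelated errors, each reduced by the factor $b^{-1}$, and produces the power of $n$. The term $b^2W(s-1,m-1)$ removes a coordinate. This can happen $s-1$ times, each time at any of $m$ levels, and produces $(\log n)^{s-1}$.

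The constant in Lemma 1 is explicit but crude in its dependence on $b$ and $s$. Sharp constants, and comparisons with simple Monte Carlo for arbitrary square integrable integrands, are not addressed by the recursion. For those questions formula (4.1) remains the natural starting point.
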